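# Where Permutation Models Meet Dawid–Skene: The Minimax Price of Many Classes in Crowdsourcing

Claude

*Autonomous unpublished manuscript*

## Abstract

Crowdsourced labelling tasks often have many classes, most of them rare. Mallick proposed a permutation-based model and a difficulty-weighted error for $M$ classes, with error bounds that do not depend on $M$. We ask what additional classes cost under this error. Let $n$ non-adversarial workers answer each of $d$ items with probability $p$. We prove that the minimax risk of the Dawid–Skene model is, up to universal constants,
$$\frac1{np}\sqrt{1+n\min\{p,\;M/d\}}.$$
No rank, separation or balance condition is needed, and there is no logarithmic factor. More precisely, each item pays according to the size of its own class. One estimator, which does not know these sizes, is optimal for every list of sizes in which no class holds more than two thirds of the items. For $M\ge3$, we show that the permutation-based model has risk of order $(np)^{-1/2}$, even with calibrated workers. For large $np$, the two models therefore have comparable risks exactly when a worker sees $O(1)$ items per class. Our optimal Dawid–Skene estimator takes exponential time.

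## 1 Introduction

An aggregation rule improves on plurality voting by learning which workers to trust. With many classes, a worker may be expert on one class and useless on another, so this learning may have to be repeated for each class. The data available for it shrink as the classes multiply, and they carry no true labels.

Mallick [1] extended the permutation-based model of Shah, Balakrishnan and Wainwright [2] to $M$ classes. The extension comes with a loss, the $Q^*$-error, which charges a wrong label according to how much less often workers choose it than the true one. The number of classes is allowed to grow in [1], yet both error bounds there are of order $1/(np)$ up to logarithms. They are used to argue that, with calibrated workers, little is lost by relaxing the Dawid–Skene model [3].

That comparison needs a baseline. *What is the minimax $Q^*$-error of the Dawid–Skene model when classes are numerous or rare?*

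We answer this question up to universal constants. An item whose class has $N$ members costs
$$\frac1{np}\quad\text{if } N\ge n,\qquad \frac1{p\sqrt{nN}}\quad\text{if } \frac1p\le N\le n,\qquad \frac1{\sqrt{np}}\quad\text{if } N\le\frac1p,$$
and the risk is the average of these costs.

The upper bound is the main difficulty. A union bound over labels would lose a factor depending on $M$. In addition, a rare class can hide among the items of a common one. We overcome both obstacles by using the fact that a worker has only one unit of probability to divide among the rivals of the true label.

Section 2 sets up the problem and reviews earlier work. Section 3 gives the lower bound, the estimator and the upper bound. Section 4 contains the proofs, and Section 5 concludes.

## 2 Observation Model and Prior Work

We first recall the model and loss of [1], and then describe the closest known results.

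### 2.1 Observation Model

There are $n\ge2$ workers, $d\ge2$ items and $M\ge2$ classes. The true labels are $x^*\in[M]^d$. The responses $Y_{kl}$ are independent, with
$$\mathbb P(Y_{kl}=b)=p\,Q^*(k,l,b)\quad(b\in[M]),\qquad \mathbb P(Y_{kl}=0)=1-p.$$
Here $Q^*(k,l,\cdot)$ is a probability vector and $p\in[1/n,1]$ is known. As in [1], workers are always *non-adversarial*: the margins
$$R^*_{kl}=Q^*(k,l,x_l^*)-\max_{b\ne x_l^*}Q^*(k,l,b)$$
are nonnegative. We consider three families of such tensors.

- $\mathbb C_{\rm perm}(x^*)$: after permuting workers and items, all rows and columns of $R^*$ are nonincreasing.
- $\mathbb D(x^*)$: we have $Q^*(k,l,b)=q_{x_l^*}(k,b)$ for some probability vectors $q_a(k,\cdot)$. This is the Dawid–Skene model with arbitrary non-adversarial confusion matrices.
- $\mathbb C_{\rm DS}(x^*)=\mathbb D(x^*)\cap\mathbb C_{\rm perm}(x^*)$. This is the Dawid–Skene class of [1].

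The family $\mathbb D$ is larger than $\mathbb C_{\rm DS}$, because different classes may rank the workers differently. We prove the lower bound for $\mathbb C_{\rm DS}$ and the upper bound for $\mathbb D$.

Let $N_a$ be the number of items in class $a$. We call $\mathbf N=(N_1,\dots,N_M)$ the *profile* of $x^*$. Classes may be empty.

### 2.2 Loss Function for Estimators

The $Q^*$-error is
$$L_{Q^*}(\hat x,x^*)=\frac1{nd}\sum_{l=1}^d\sum_{k=1}^n\big(Q^*(k,l,x_l^*)-Q^*(k,l,\hat x_l)\big)^2 .$$
Unlike the Hamming error, it can be small uniformly over a model without any assumption that the classes are separated. The minimax risk of a family $\mathbb C$ is
$$\mathcal R(\mathbb C)=\inf_{\hat x}\sup_{x^*}\sup_{Q^*\in\mathbb C(x^*)}\mathbb E\,L_{Q^*}(\hat x,x^*),$$
where estimators may be randomised.

### 2.3 Prior Work

The closest results under this loss are those of [1] and [2]. For two classes and $d\ge n$, the latter proves a lower bound of order $1/(np)$ and an upper bound of order $(\log d)^2/(np)$. Its Dawid–Skene class has one parameter per worker.

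Work on general confusion matrices mostly concerns the Hamming error, and is not directly comparable with ours. Zhang et al. [4] obtain exact recovery under rank, positivity and separation conditions, with a required number of items growing at least as $M^5$. Gao, Lu and Zhou [5] identify the optimal error exponent. Singer et al. [6] model class imbalance and class specialists, and analyse majority voting asymptotically.

For two classes, the shape of our middle regime is familiar. It matches the phase transition of the iterative algorithm of Karger, Oh and Shah [7]. When $p=1$, it also matches the squared separation $1+\sqrt{n/N}$ needed to cluster two Gaussian classes of size $N$ in dimension $n$ [8, 9]. Our lower bound follows [9] in revealing the other labels and placing a prior on the parameters.

For $M$ balanced Gaussian classes, Even, Giraud and Verzelen [10] show that the threshold becomes $\log M+\sqrt{(n/N)\log M}$. Our rate has no such logarithms, and it covers sparse observations and unbalanced classes.

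Our estimator uses two classical ideas: building an estimator from pairwise tests [11], and penalising a search by code length [12].

## 3 Main Results

The symbols $c$, $C$, $\lesssim$ and $\asymp$ involve only universal constants. For $N\ge1$, define
$$\lambda(N)=\sqrt{1+n\min\{p,1/N\}},\qquad \psi(N)=N\lambda(N).$$
Set $\psi(0)=0$ and $\Psi(\mathbf N)=\sum_a\psi(N_a)$. We will often use that
$$\lambda(N)\text{ is nonincreasing},\qquad \psi(N)/\sqrt N\text{ is nondecreasing}.\tag{1}$$

### 3.1 Lower Bound on Minimax Risk

**Theorem 1.** *Let $\hat x$ be any estimator.*

*(a) For every profile $\mathbf N$ with $\max_aN_a\le 2d/3$, there are $x^*$ with this profile and $Q^*\in\mathbb C_{\rm DS}(x^*)$ such that*
$$\mathbb E\,L_{Q^*}(\hat x,x^*)\ge c\,\frac{\Psi(\mathbf N)}{npd}.$$

*(b) If $M\ge3$, there are $x^*$ and $Q^*\in\mathbb C_{\rm perm}(x^*)$ such that $\mathbb E\,L_{Q^*}(\hat x,x^*)\ge c/\sqrt{np}$.*

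*For $M\ge3$, both statements hold even if the estimator is given $R^*$.*

Part (a) needs some restriction on the largest class, since the profile $(d,0,\dots,0)$ determines the labels.

Part (b) corrects inequality (10) of [1]. That inequality asserts an error $O((\log d)^{2.5}/(np))$, with overwhelming probability, when the worker ordering is known. This is impossible for $M=3$, $p=1$ and large $d=n$. The gap is in the last step of the proof in [1]: with three classes, a small column of $R^*$ does not make every wrong label cheap. We do not dispute the guarantee in [1] for individual items with large margins.

### 3.2 Estimation Algorithm

If we had gold items known to belong to class $a$, we could use them to weight the workers. The estimator searches over sets of *presumed* gold items, and charges each set for the length of its description.

**1. Splitting.** Using independent fair coins, divide the items into targets $I$ and references $I^c$, and the workers into two groups $J_1,J_2$. The steps below label $I$. They are then repeated with $I$ and $I^c$ exchanged.

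For a group $J$, let $V_l^J(a)$ be its number of votes for label $a$ on item $l$. Put
$$Z_{kl}^{ab}=\mathbf 1\{Y_{kl}=a\}-\mathbf 1\{Y_{kl}=b\}.$$

**2. Scoring one label against another.** Fix a group $J$, a label $a$, a set $G\subseteq I^c$ and a level $\lambda\ge1$. For each target $l$ and label $b$ we define a score $s_l(a,b)$. We also define a cost $\kappa(G)$.

If $G$ is empty, set $\kappa(G)=0$ and
$$s_l(a,b)=\Big(V_l^J(a)-V_l^J(b)-\frac{\phi(V_l^J(a))}{\lambda}\Big)_+,\qquad \phi(v)=v+\sqrt{npv}.$$

If $|G|=t\ge1$, set
$$\hat q_{kb}=\frac{\#\{l'\in G:Y_{kl'}=b\}}{pt},\qquad w_{kb}=\min\{1,(\hat q_{ka}-\hat q_{kb})_+\},$$
$$s_l(a,b)=\sum_{k\in J}\Big(w_{kb}Z_{kl}^{ab}-\frac{p}{32\lambda}w_{kb}^2\Big),\qquad \kappa(G)=2t\big(1+\log(1+D/t)\big).$$
Here $D$ is the number of items $i\in[d]$ with $V_i^{J^c}(a)\ge\min_{l'\in G}V_{l'}^{J^c}(a)$. Thus $G$ is cheap when the other group of workers singles out its items as likely members of class $a$.

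**3. Comparing labellings.** For $x,y\in[M]^I$ and a label $a$, let $m=\#\{l\in I:x_l=a\}$. With $K=4000$ and scores at level $\lambda(m)$, define
$$U_{J,a}(x,y)=\max_{G\subseteq I^c}\Big\{\sum_{l\in I:\,x_l=a}s_l(a,y_l)-K\lambda(m)\big(3m+\kappa(G)\big)\Big\}.$$
Set this to zero if $m=0$. Let $U=\sum_{J,a}U_{J,a}$, and output
$$\hat x\in\operatorname*{argmin}_{y}\ \max_x\ \{U(x,y)-U(y,x)\}.\tag{2}$$

### 3.3 Upper Bound on Estimation Error

**Theorem 2.** *(a) For every $x^*$, with any profile $\mathbf N$, and every $Q^*\in\mathbb D(x^*)$, the estimator (2) satisfies*
$$\mathbb E\,L_{Q^*}(\hat x,x^*)\le C\,\frac{\Psi(\mathbf N)}{npd}.$$

*(b) For every non-adversarial tensor, plurality voting has expected error at most $\sqrt{2/(np)}$.*

The bound in (a) does not otherwise depend on $M$. In particular, labels that workers use but that are never correct cost nothing.

**Corollary 1.** *For all $n,d,M\ge2$ and $p\in[1/n,1]$,*
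$$\mathcal R(\mathbb C_{\rm DS})\asymp\mathcal R(\mathbb D)\asymp\frac1{np}\sqrt{1+n\min\{p,M/d\}}.$$
*If $M\ge3$, then $\mathcal R(\mathbb C_{\rm perm})\asymp(np)^{-1/2}$, and so*
$$\frac{\mathcal R(\mathbb C_{\rm perm})}{\mathcal R(\mathbb C_{\rm DS})}\asymp\sqrt{\min\{np,\ \max\{1,dp/M\}\}}.$$

The rate $1/(np)$ is therefore attainable in the Dawid–Skene model if and only if $d\gtrsim nM$.

Long tails produce further rates. Suppose that $dp\ge1$ and that $N_a$ is of order $da^{-\beta}$ for $a\le d^{1/\beta}$, with $1<\beta<2$ and all other classes empty. Then $\Psi(\mathbf N)/(npd)$ is of order $(np)^{-1}+(np)^{-1/2}(dp)^{1/\beta-1}$, with constants depending on $\beta$.

## 4 Proofs

Besides the inequalities of Chebyshev and Hoeffding, we use the following standard facts about independent variables $X_k$ (see [13]).

- **(T1)** If the $X_k$ are centred, $|X_k|\le u$, and their variances sum to at most $v$, then $\mathbb P(\sum X_k\ge\tau)\le(ev/(u\tau))^{\tau/u}$. This follows from Bennett's inequality.
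- **(T2)** If $|X_k|\le1$ and $\sum\mathbb EX_k^2\le v$, then $\sum X_k$ has fourth central moment at most $3v^2+4v$.
- **(T3)** A sum $V$ of independent Bernoulli variables satisfies $\mathbb E[V(V-1)]\le(\mathbb EV)^2$ and $\mathbb P(V\le\mathbb EV-z)\le e^{-z^2/(2\mathbb EV)}$.

### 4.1 Proof of Theorem 1

**Pairing the classes.** Order the classes so that $N_1\ge N_2\ge\cdots$. Call a nonempty class $b\ge2$ *regular* if $N_{b-1}\le25N_b$, and irregular otherwise. The $j$th irregular class has size at most $25^{-j}N_1$. By (1), the irregular classes contribute at most $\psi(N_1)/4$ to $\Psi$. On the other hand,
$$\sum_{b\ge2}\psi(N_b)\ge(d-N_1)\lambda(N_1)\ge\psi(N_1)/2.$$
Hence the regular classes contribute at least $\Psi/6$. Keeping those of one parity gives disjoint pairs $(a,b)=(b-1,b)$ whose values $\psi(N_b)$ sum to at least $\Psi/12$.

**The prior.** Each pair receives its own block of $N_a+N_b$ items, and the blocks are independent. Write $N=N_b$, so that the block has at most $26N$ items. Form $N$ disjoint couples of items. In each couple, a fair coin decides which item has class $a$ and which has class $b$. The remaining items of the block have class $a$.

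For a small universal $\gamma\le1/24$, put
$$\lambda=\lambda(N),\qquad \delta^2=\frac{\gamma\lambda^2}{np}\le2\gamma,\qquad \rho=\frac1{2\lambda}.$$
The last $\lfloor n/2\rfloor$ workers answer uniformly on $\{a,b\}$. Each other worker is independently an expert for this block with probability $\rho$.

- If $M\ge3$, fix a third label $o$. A non-expert answers uniformly on $\{a,b,o\}$. An expert gives probability $(1+\delta)/3$ to each of $o$ and the true label, and $(1-2\delta)/3$ to the remaining one.
- If $M=2$, a non-expert answers uniformly, and an expert is correct with probability $(1+\delta)/2$.

Items outside the blocks have fixed labels and uniform responses. For $M\ge3$ we have $R^*=0$, so revealing $R^*$ gives no information. For $M=2$ there is one block and the columns of $R^*$ are equal. In both cases $Q^*\in\mathbb C_{\rm DS}(x^*)$.

A wrong label in the block adds to $nd\,L_{Q^*}$ at least $\delta^2$ times the number of experts. This is an equality for labels in $\{a,b\}$, and any other label adds at least $\lfloor n/2\rfloor/4\ge n\delta^2$.

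**Testing one couple.** Fix a couple and a worker $k\le\lceil n/2\rceil$. Condition on $k$ being an expert, on the other couples' coins, and on the other blocks. For either value of the remaining coin, the workers' response vectors on this block are independent. We bound the squared Hellinger distance $h^2=\sum(\sqrt P-\sqrt{P'})^2$ between the two laws by summing over workers.

For one entry of $Y$, the $\chi^2$-divergence of an expert's law from a non-expert's is at most $2p\delta^2$. The coin affects two entries, so a known expert contributes at most $16p\delta^2$ to $h^2$. By convexity, so does every worker. If $N\ge n$, then $\lambda^2\le2$ and $h^2\le32\gamma$.

If $N<n$, then $Np\delta^2\le2\gamma$. Relative to the non-expert law, a worker of unknown status has density $1-\rho+\rho\Lambda\Lambda_\pm$. Here $\Lambda_\pm$ is the expert's likelihood ratio on the couple, and $\Lambda$ is that on the rest of the block. Since $\rho\le1/2$, this worker contributes at most
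$$\rho^2\,\mathbb E\Lambda^2\,\mathbb E(\Lambda_+-\Lambda_-)^2\le4\rho^2(1+2p\delta^2)^{26N}\big((1+2p\delta^2)^2-1\big)\lesssim\rho^2p\delta^2.$$
Thus $h^2\lesssim p\delta^2+n\rho^2p\delta^2\lesssim\gamma$.

For small $\gamma$, the total variation distance is at most $1/2$ in both cases. Given that $k$ is an expert, the first item of the couple is therefore mislabelled with probability at least $1/4$. Summing over $k$, its expected contribution to $nd\,L_{Q^*}$ is at least
$$\frac n2\cdot\frac{\rho\delta^2}4=\frac{\gamma\lambda}{16p}.$$
Summing over couples and blocks proves (a).

For (b), use $\lfloor d/2\rfloor$ independent blocks of one couple each, all with the same labels $a,b,o$. Again $R^*=0$, so $Q^*\in\mathbb C_{\rm perm}(x^*)$. The argument above applies with $N=1$ and $\lambda(1)\ge\sqrt{np}$. ∎

Exact ties are not essential when $M\ge3$. Mixing every response distribution with a tiny point mass at the truth makes $R^*$ a positive constant, and the Bayes risk changes continuously.

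### 4.2 Proof of Theorem 2

We prove four lemmas and then combine them. The first lets us charge any confusion between classes to the class whose items cause it.

**Lemma 1.** *For $m\ge1$ and numbers $\pi_a\in[0,1]$,*
$$\psi(m)\log\Big(1+\frac1m\sum_a\pi_a^2N_a\Big)\le\sum_a\pi_a\psi(N_a).$$

*Proof.* Since $\log(1+\cdot)$ is subadditive, it suffices to treat one term. If $N_a\le m$, use $\log(1+z)\le z$ and the first part of (1). If $N_a>m$, use $\log(1+z^2)\le z$ and the second part. ∎

Define
$$r^J_{ab}=p\sum_{k\in J}\big(q_a(k,a)-q_a(k,b)\big)^2,\qquad \bar q_{ab}=\frac1n\sum_{k=1}^nq_a(k,b).$$
In Lemmas 2–4, the splits, a group $J$ and a true class $a$ are fixed. We abbreviate $q_{kb}=q_a(k,b)$, $\Delta_{kb}=q_{ka}-q_{kb}\ge0$ and $r_b=r^J_{ab}$. Sums over workers run over $J$.

The next lemma is what removes the dependence on $M$.

**Lemma 2.** *(i) Let $S$ be a set of $j\ge1$ labels, each with $r_b\le r$. Then $H=\{k\in J:q_{ka}>2/j\}$ satisfies $p\sum_{k\in H}q_{ka}^2\le4r$.*

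*(ii) There are $\epsilon_b\in[0,1]$ with $\sum_b\epsilon_b^4\lesssim1$ such that*
$$p\sum_kv_k^2q_{kb}\le\epsilon_b\big(p\|v\|_2^2+r_b\big)\qquad\text{for all }v\in[0,1]^J.$$

*Proof.* For $k\in H$, the average of $\Delta_{kb}$ over $b\in S$ is at least $q_{ka}-1/j\ge q_{ka}/2$. Squaring, applying Jensen's inequality and summing gives (i).

For (ii), let $\epsilon_b$ be the least admissible nonnegative constant. It is at most 1. Given $j\le M$, let $S$ contain the $j$ labels with smallest $r_b$, and let $r=\max_{b\in S}r_b$. By (i),
$$\sum_bp\sum_{k\in H}q_{kb}=p|H|\le j^2r.$$
So at most $j^3$ labels have $p\sum_{k\in H}q_{kb}>r/j$. For any other label outside $S$,
$$p\sum_kv_k^2q_{kb}\le\frac2j\,p\|v\|_2^2+\frac{r_b}j.$$
Hence $\#\{b:\epsilon_b>2/j\}\le2j^3$, which also holds trivially for $j>M$. Summing over dyadic $j$ proves (ii). ∎

We will use the following *thinning* for $b\ne a$. Independently discard a vote of worker $k$ for $a$ with probability $1-q_{kb}/q_{ka}$. Let $\zeta_k$ be $1$ for a vote for $b$, $-1$ for a retained vote for $a$, and $0$ otherwise. Then $Z^{ba}_{kl}\le\zeta_k$, and $\zeta_k$ takes each of the values $\pm1$ with probability $pq_{kb}$.

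Our third lemma says that wrong labels rarely score well against the truth.

**Lemma 3.** *There are $\pi_{ab}\in[0,1]$, depending only on $J$, $p$ and $q_a$, with $\sum_b\pi_{ab}\lesssim1$ and the following property. Fix the responses to the references. For every target $l$ of class $a$, every $b$ and $G$, and all $\lambda,z\ge1$,*
$$\mathbb P\big(s_l(b,a)-r_b/32>K\lambda z\big)\le\pi_{ab}^2e^{-2z}.$$

*Proof.* Take $\pi_{ab}=\max\{\epsilon_b^4,\bar q_{ab}\}$. The score vanishes if $b=a$, so let $b\ne a$.

Suppose $G$ is nonempty, and let $v\in[0,1]^J$ be the weights in $s_l(b,a)$. The event implies
$$\sum_kv_k\zeta_k>\tau:=K\lambda z+\frac{p\|v\|_2^2}{32\lambda}+\frac{r_b}{32}.$$
By Lemma 2, the left side has variance at most $64\epsilon_b\lambda\tau$. Apply (T1) with $u=500\lambda$. Since $64e^2<500$ and $\tau/u\ge8z$, the probability is at most $(\epsilon_b/e)^{8z}\le\epsilon_b^8e^{-2z}$.

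Now suppose $G$ is empty, and let $W=\sum_k|\zeta_k|$. On the event, $W\ge2$ and $V_l^J(b)\ge W/2$. It follows that
$$\sum_k\zeta_k>K\lambda z+\frac{\phi(W)}{2\lambda}\ge\sqrt{2Kz\,\phi(W)}.$$
Given $W$, the left side is a sum of $W$ fair signs. Hoeffding's inequality bounds the conditional probability by
$$\mathbf 1\{W\ge2\}\,e^{-Kz(1+\sqrt{np/W})}\le e^{-Kz}\,\frac{2W(W-1)}{(np)^2},$$
where we used $e^{-4y}\le y^{-4}$. Since $\mathbb EW\le2np\,\bar q_{ab}$, (T3) bounds the expectation by $8\bar q_{ab}^2e^{-Kz}\le\bar q_{ab}^2e^{-2z}$. ∎

The last lemma says that the truth scores well against all costly labels at once.

**Lemma 4.** *Let $\alpha=\bar q_{aa}$. For a target $l$ of class $a$ and a level $\lambda\ge1$, put $E_l=\max_b\{r_b/16-s_l(a,b)\}$.*

*(i) If $G$ is empty, then $E_l\le np\alpha$ and $\mathbb EE_l\lesssim\lambda+np\sqrt\alpha/\lambda$.*

*(ii) If $G$ is a fixed set of $t\ge1/p$ references of class $a$, then $\mathbb EE_l\lesssim\lambda+n\sqrt\alpha/(t\lambda)$.*

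*The expectations are over the responses of $J$.*

*Proof of (i).* Write $V_b=V_l^J(b)$. We have $r_b\le\mathbb EV_a-\mathbb EV_b\le np\alpha$. This gives the first claim, and also the second when $np\alpha\le1$. Otherwise, use
$$E_l\le2\max_b|V_b-\mathbb EV_b|+\phi(V_a)/\lambda.$$
The means $\mathbb EV_b$ are at most $np\alpha$ and sum to at most $np$. By (T2), $\sum_b\mathbb E|V_b-\mathbb EV_b|^4\lesssim(np)^2\alpha$. The expected maximum is thus $\lesssim(np\sqrt\alpha)^{1/2}\le\lambda+np\sqrt\alpha/\lambda$. Finally, $\mathbb E\phi(V_a)\le2np\sqrt\alpha$.

*Proof of (ii).* Put $\nu=n\sqrt\alpha/t$, $f_{kb}=w_{kb}Z_{kl}^{ab}$ and $F_b=\sum_kf_{kb}$. The weights are independent of the responses to $l$. We control the mean of $F_b$, its fluctuations, and the penalty in the score.

*Mean.* For $b\ne a$, apply the thinning to worker $k$'s responses on $G$. The number $T$ of discarded votes is $\mathrm{Bin}(t,p\Delta_{kb})$. Given $T$, the variable $pt(\hat q_{ka}-\hat q_{kb})-T$ is symmetric. Using $\min\{1,y\}\ge y-y^2/4$ and $pt\ge1$, we get
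$$\mathbb Ew_{kb}\ge\tfrac12\,\mathbb E\min\{1,T/(pt)\}\ge\Delta_{kb}/4.$$
Hence $\mathbb EF_b\ge r_b/4$ for every $b$.

*Fluctuations.* Let $\theta=1+\sqrt\nu$ and $r\ge\theta$. The set $S=\{b:r_b\le r\}$ contains $a$. Let $j=|S|$, let $H$ be as in Lemma 2(i), and define
$$\Omega(r)=\max_{b\in S}|F_b-\mathbb EF_b|.$$
For $k\notin H$ we have $\mathbb E(Z^{ab}_{kl})^2\le4p/j$, so
$$\sum_{b\in S}\mathbb Ef_{kb}^2\le\frac{4p}j\sum_{b\in S}\Big(\Delta_{kb}^2+\frac{2q_{ka}}{pt}\Big).\tag{3}$$
For $k\in H$ we separate a term common to all labels, namely $g_k=\min\{1,\hat q_{ka}\}\mathbf 1\{Y_{kl}=a\}$. Then $|f_{kb}-g_k|\le1$, and
$$|f_{kb}-g_k|\le\hat q_{kb}\mathbf 1\{Y_{kl}=a\}+\hat q_{ka}\mathbf 1\{Y_{kl}=b\}.$$
Since $\mathbb E\hat q_{kb}^2\le q_{kb}(q_{ka}+1/(pt))$ and $\sum_bq_{kb}=1$,
$$\mathbb Eg_k^2+\sum_b\mathbb E(f_{kb}-g_k)^2\lesssim pq_{ka}^2+q_{ka}/t.\tag{4}$$
Set $g_k=0$ outside $H$, and write $F_b=\sum_kg_k+\sum_k(f_{kb}-g_k)$. By Lemma 2(i), the right sides of (3) and (4) add up to $O(r+\nu)$ over all workers. Apply (T2) to each of the $j+1$ sums and add the results. This gives
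$$\mathbb E\,\Omega(r)^4\lesssim(r+\nu)^2\le4\theta^2r^2.$$
Grouping the labels by the size of $r_b$, and using $\mathbb EF_b\ge r_b/4$, we have
$$\max_b\{r_b/8-F_b\}\le\Omega(\theta)+\sum_{i\ge1}\big(\Omega(2^i\theta)-2^{i-4}\theta\big)_+.$$
Since $(y-z)_+\le y^4/z^3$ for $z>0$, the $i$th summand has expectation $O(2^{-i}\theta)$. Therefore
$$\mathbb E\max_b\{r_b/8-F_b\}\lesssim\theta\lesssim\lambda+\nu/\lambda.\tag{5}$$

*Penalty.* We have $w_{kb}\le\Delta_{kb}+e_k$, where
$$e_k=|\hat q_{ka}-q_{ka}|+\max_{b'}(q_{kb'}-\hat q_{kb'})_+.$$
Integrating the tail bound in (T3) gives $\mathbb E(q_{kb}-\hat q_{kb})_+^4\le8q_{kb}^2/(pt)^2$. These bounds sum over $b$ to at most $8q_{ka}/(pt)^2$. Thus $\mathbb Ee_k^2\lesssim\sqrt{q_{ka}}/(pt)$, and Jensen's inequality gives $p\sum_k\mathbb Ee_k^2\lesssim\nu$. Finally,
$$E_l\le\max_b\{r_b/8-F_b\}+\frac p{16\lambda}\sum_ke_k^2.$$
Together with (5), this proves (ii). ∎

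**Reduction to two estimates.** Let $\mathcal L(y)=\sum_J\sum_{l\in I}r^J_{x_l^*y_l}$. This is the contribution of the targets to $npd\,L_{Q^*}$. Define
$$A=\max_y\{U(y,x^*)-\mathcal L(y)/32\},\qquad B=\max_y\{\mathcal L(y)/16-U(x^*,y)\}.$$
For every $y$,
$$U(y,x^*)-U(x^*,y)\le A+B-\mathcal L(y)/32.\tag{6}$$
The criterion in (2) is therefore at most $A+B$ at $x^*$, and hence also at $\hat x$. In particular, $U(x^*,\hat x)-U(\hat x,x^*)\le A+B$. Adding this to (6) with $y=\hat x$ gives
$$\mathcal L(\hat x)\le64(A+B).$$
The second run of the algorithm is symmetric to the first. So part (a) follows once we show $\mathbb EA\lesssim\Psi$ and $\mathbb EB\lesssim\Psi$.

**Bounding $A$.** Fix a group $J$ and a proposed label $b$. Condition on the splits and on all responses except those of $J$ to the targets.

Sort the items by decreasing $V^{J^c}_l(b)$. Every member of a set $G$ has position at most $D$ in this list. Hence
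$$\sum_Ge^{-\kappa(G)}\le1+\sum_{t\ge1}\frac{e^{-2t}}{t!}\Big(\sum_{i\ge1}(1+i/t)^{-2}\Big)^t\le1+\sum_{t\ge1}\frac{e^{-2t}t^t}{t!}\le2.\tag{7}$$

Let $\Theta=\sum_a\pi_{ab}^2N_a$ and $\Gamma_b=\sum_a\pi_{ab}\psi(N_a)$. For each $m\ge1$ and each $G$, using scores at level $\lambda(m)$, put
$$\xi_l=\frac{s_l(b,x_l^*)-r^J_{x_l^*b}/32}{K\lambda(m)},\qquad \eta=1+\log\Big(1+\frac\Theta m\Big),\qquad X_{m,G}=\sum_{l\in I}(\xi_l-\eta)_+.$$
Any $m$ of the $\xi_l$ sum to at most $m\eta+X_{m,G}$. By Lemma 1, for every $y$,
$$U_{J,b}(y,x^*)-\frac1{32}\sum_{l\in I:\,y_l=b}r^J_{x_l^*b}\le K\Gamma_b+K\lambda(1)\sum_{m,G}\big(X_{m,G}-2m-\kappa(G)\big)_+.\tag{8}$$
Integrating the tail in Lemma 3 gives $\mathbb Ee^{(\xi_l-\eta)_+}\le1+\pi_{x_l^*b}^2e^{-2\eta}$. The targets are independent and $\Theta e^{-2\eta}\le\min\{\Theta,m\}$, so
$$\mathbb Ee^{X_{m,G}}-1\le e^{\min\{\Theta,m\}}-1\le e^m\min\{1,\Theta\}.$$
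For $X,u\ge0$ we have $(X-u)_+\le e^{-u}(e^X-1)$. By (7), the last sum in (8) thus has expectation at most $2\min\{1,\Theta\}\le2\sqrt\Theta$. Moreover, (1) gives
$$\lambda(1)\sqrt\Theta\le\sum_a\pi_{ab}\,\lambda(1)\sqrt{N_a}\le\Gamma_b.$$
The right side of (8) does not depend on $y$, and its expectation is at most $3K\Gamma_b$. Summing over $b$ and $J$, with $\sum_b\pi_{ab}\lesssim1$, gives $\mathbb EA\lesssim\Psi$.

**Bounding $B$.** Fix a group $J$ and a nonempty true class $a$, and let $m$ be its number of targets. We have $B\le\sum_{J,a}B_{J,a}$, where $B_{J,a}=0$ if $m=0$, and otherwise
$$B_{J,a}=\min_G\Big\{\sum_{l\in I:\,x_l^*=a}E_l+K\lambda(m)\big(3m+\kappa(G)\big)\Big\}.$$
Here $E_l$ is computed at level $\lambda(m)$. Write $N=N_a$, $\lambda=\lambda(N)$, $\alpha=\bar q_{aa}$ and $\mu=np\alpha$. Let $\mathcal F$ be generated by the splits and all responses of $J^c$.

Since $\lambda(m)\ge\lambda$ and $\psi(m)\le\psi(N)$, the choice $G=\emptyset$ and Lemma 4(i) give
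$$\mathbb E[B_{J,a}\mid\mathcal F]\lesssim\psi(N)+N\min\{\mu,\ np\sqrt\alpha/\lambda\}.\tag{9}$$
This is $O(\psi(N))$ unless $\mu>32$ and $np\sqrt\alpha>16\lambda^2$, so assume both. The second inequality forces $\lambda^2=1+n/N$, and hence $pN\sqrt\alpha>16$. The integer $t=\lceil N\sqrt\alpha/16\rceil$ then satisfies
$$1/p\le t\le N\sqrt\alpha/8.$$
Call an item *eligible* if it is a reference of class $a$ with $V_l^{J^c}(a)\ge\mu/8$. We distinguish three events in $\mathcal F$.

1. *The workers split badly: $p\sum_{k\notin J}q_a(k,a)<\mu/4$.* This sum has mean $\mu/2$ and variance at most $\mu/4$, so the event has probability at most $4/\mu$. By (9), it contributes $O(\psi(N))$ to $\mathbb EB_{J,a}$.

2. *The workers split well, but $m<N/4$ or fewer than $t$ items are eligible.* Given a good worker split, Chebyshev's inequality shows that each item of class $a$ is eligible with probability at least $1/4$, independently of the others. By Hoeffding's inequality, the event has probability at most $2e^{-N/32}$. Since $np\le N\lambda^2$, the right side of (9) is $O(N\psi(N))$. The contribution is again $O(\psi(N))$.

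3. *Neither of these occurs.* Take $G$ to be the first $t$ eligible items. This choice is determined by $\mathcal F$, so Lemma 4(ii) applies conditionally. We have $\lambda\le\lambda(m)\le2\lambda$ by (1), and $n\sqrt\alpha/t\le16\lambda^2$. Therefore
$$\mathbb E[B_{J,a}\mid\mathcal F]\lesssim\psi(N)+\lambda t\log(1+\bar D/t),$$
where $\bar D$ counts the items, of any class, with $V_l^{J^c}(a)\ge\mu/8$.

It remains to bound the logarithmic term. If $V\ge\mu/8>4$, then $V(V-1)\ge\mu^2/128$. By (T3), an item of class $a'$ is counted in $\bar D$ with probability at most $128\,\bar q_{a'a}^2/\alpha^2$. Jensen's inequality gives
$$\mathbb E\log(1+\bar D/t)\le\log\big(2^{11}\alpha^{-5/2}\big)+\log\Big(1+\frac1N\sum_{a'}\bar q_{a'a}^2N_{a'}\Big).$$
Now $\lambda t\le\sqrt\alpha\,\psi(N)$, and $\sqrt\alpha\log(1/\alpha)$ is bounded. Lemma 1 yields
$$\mathbb EB_{J,a}\lesssim\psi(N_a)+\sum_{a'}\bar q_{a'a}\,\psi(N_{a'}).$$
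Since $\sum_a\bar q_{a'a}=1$, summing over $a$ and $J$ gives $\mathbb EB\lesssim\Psi$. This proves (a).

**Part (b).** Let $V_b$ be the total number of votes for $b$ on an item of class $a$, and suppose that plurality selects $\hat b\ne a$. The gaps lie in $[0,1]$ and $V_{\hat b}\ge V_a$. Writing $\mu_b=\mathbb EV_b$, the item's contribution to $npd\,L_{Q^*}$ is at most
$$\mu_a-\mu_{\hat b}\le|V_a-\mu_a|+|V_{\hat b}-\mu_{\hat b}|\le\Big(2\sum_b(V_b-\mu_b)^2\Big)^{1/2}.$$
The last expression has expectation at most $\sqrt{2np}$. ∎

### 4.3 Proof of Corollary 1

By the Cauchy–Schwarz inequality, every profile satisfies
$$\Psi(\mathbf N)^2\le d\sum_a\big(N_a+n\min\{pN_a,1\}\big)\le d^2\big(1+n\min\{p,M/d\}\big).$$
Conversely, take a profile with all $N_a\le\lceil d/M\rceil\le2d/3$. Each nonempty class has $\min\{p,1/N_a\}\ge\frac12\min\{p,M/d\}$, so this profile attains the bound within a factor of two. Theorems 1(a) and 2(a) give the first statement. Theorems 1(b) and 2(b) give the second. ∎

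## 5 Conclusion

We have determined, up to universal constants, how the minimax $Q^*$-error of the Dawid–Skene model depends on the number and sizes of the classes. In the worst case, a class needs about $1/p$ items before learning about the workers improves on plurality voting, and about $n$ items to reach the rate $1/(np)$. With three or more classes, monotonicity of the margins alone gives no improvement over the plurality rate.

Our estimator searches over exponentially many labellings and reference sets. We have not shown that its rate can be attained in time polynomial in $n$, $d$ and $M$, and we leave this open.

## 6 References

[1] A. Mallick. Permutation models meet Dawid-Skene: A generalised model for crowdsourcing. Project report, CMU course 10709, 2017.

[2] N. B. Shah, S. Balakrishnan and M. J. Wainwright. A permutation-based model for crowd labeling: Optimal estimation and robustness. arXiv:1606.09632.

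[3] A. P. Dawid and A. M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics*, 28:20–28, 1979.

[4] Y. Zhang, X. Chen, D. Zhou and M. I. Jordan. Spectral methods meet EM: A provably optimal algorithm for crowdsourcing. arXiv:1406.3824.

[5] C. Gao, Y. Lu and D. Zhou. Exact exponent in optimal rates for crowdsourcing. arXiv:1605.07696.

[6] G. Singer, S. Gruffaz, O. Vo Van, N. Vayatis and A. Kalogeratos. A model for imbalanced label aggregation: A focus on minority-class detection. arXiv:2607.24622.

[7] D. R. Karger, S. Oh and D. Shah. Budget-optimal task allocation for reliable crowdsourcing systems. *Operations Research*, 62:1–24, 2014.

[8] C. Giraud and N. Verzelen. Partial recovery bounds for clustering with the relaxed K-means. *Mathematical Statistics and Learning*, 1:317–374, 2018.

[9] M. Ndaoud. Sharp optimal recovery in the two component Gaussian mixture model. arXiv:1812.08078.

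[10] B. Even, C. Giraud and N. Verzelen. Computation-information gap in high-dimensional clustering. arXiv:2402.18378.

[11] L. Birgé. Model selection via testing: An alternative to (penalized) maximum likelihood estimators. *Annales de l'Institut Henri Poincaré (B)*, 42:273–325, 2006.

[12] A. R. Barron and T. M. Cover. Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 37:1034–1054, 1991.

[13] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
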